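# Optimality of the Benjamini–Hochberg rule under sparsity and hidden block dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known correlations between test statistics can be used to lower the Bayes risk of a multiple testing rule. This article asks whether any gain remains when one does not know which tests are correlated, and has only $n\propto\log m$ observations on each of $m$ tests. For hidden equicorrelated blocks of any fixed size, the Benjamini–Hochberg procedure (BH) is asymptotically Bayes optimal under sparsity if and only if the limit of $n/\log m$ does not exceed an explicit constant. This constant is strictly smaller than the one needed to identify the blocks. Thus dependence becomes useful before it can be located. For pairs, the exact optimal risk is obtained in a range beyond the threshold. For arbitrary correlations within blocks we give a sufficient and a necessary condition.

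**Keywords and phrases:** Bayes risk, block dependence, false discovery rate, planted matching, soft covering.

## 1. Introduction

A multiple testing rule is asymptotically Bayes optimal under sparsity (ABOS) if its risk is asymptotically equivalent to that of the Bayes classifier as signals become rare. For independent tests, ABOS of the Benjamini–Hochberg procedure (BH, [2]) was established in [3] and [11]. Frommlet and Bogdan [6] proved it for a fixed distribution of effects and a slowly growing sample size $n$. When the proportion of signals is $p\propto m^{-\beta}$, their verge of detectability is $n\propto\log m$.

Dependence can make signals easier to find. This was shown for sparse detection in [9]. ABOS of rules adjusted for dependence was proved in [14] for equicorrelation and in [8] for a known one-factor covariance. An unknown sparse precision matrix can be estimated and then exploited, as in [4], but under conditions which force $\log m=o(n)$. Lower bounds for a wide class of dependence structures are given in [7], for thresholding rules. The discussion in [6] expects that methods which estimate the dependence will generally do much better than BH, and asks under which forms of dependence BH stays ABOS.

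Consider a gene expression study with a few dozen subjects. Genes form small correlated groups of unknown membership. The same subjects must reveal both the groups and the effects. Since $n\propto\log m$, spurious sample correlations are of the same order as real ones. We ask: *how many subjects are needed before any rule can use this dependence to beat BH?*

The answer is simplest for hidden pairs with correlation $r\ne0$ and $p\propto m^{-\beta}$, $\beta\in(0,1]$. BH is ABOS if and only if
$$\lim\frac n{\log m}\le\frac{2(1-\beta r^2)}{-\log(1-r^2)}.\tag{1.1}$$
A rule which is told the pairs beats BH for every $r\neq0$. On the other hand, the threshold for finding the partner of a given test is (1.1) without the factor $1-\beta r^2$. Between the two thresholds BH can be beaten, although no method finds a positive fraction of the pairs.

Recovery of hidden groups is studied as database alignment or planted matching; see [5] for pairs and [15] for larger groups. Impossibility of recovery is a statement about typical tests. The Bayes risk is decided by a fraction $m^{-\beta}$ of atypical null hypotheses, and the main mathematical task is to show that the partners of even these tests can be invisible. We prove this for typical tests by an entropy bound and the logarithmic Sobolev inequality. An exchange argument, applied repeatedly, then carries it into the tails.

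Section 2 introduces the model and computes the risk of BH. Section 3 contains the main results, Section 4 evaluates them numerically, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Bayes optimality under hidden block dependence

### 2.1. Statistical model

Fix $b\ge2$ and a positive definite $b\times b$ correlation matrix $\Sigma$. The $m$ tests are arranged uniformly at random into $m/b$ blocks, each with positions $1,\dots,b$. The arrangement is not observed. Tests in the same block are called *mates*. We observe
$$X_{ji}=\mu_i+\varepsilon_{ji},\qquad j=1,\dots,n,\quad i=1,\dots,m.$$
Given the arrangement, the errors of one subject $j$ in one block are $N(0,\Sigma)$, independently over subjects and blocks. We call $X_i=(X_{1i},\dots,X_{ni})$ the *row* of test $i$, and write $\bar X_i$ for its mean.

As in [6], the effects $\mu_i$ are i.i.d. from $(1-p)d_0+p\nu$, where $d_0$ is the point mass at zero. They are independent of the errors and of the arrangement. We test $H_{0i}:\mu_i=0$. Each false rejection costs $\delta_0$ and each missed signal costs $\delta_A$. The risk is the expected total cost, and $\delta=\delta_0/\delta_A$.

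### 2.2. Asymptotic framework and the risk of BH

The following are assumed throughout, as $m\to\infty$.

**Assumption (A):** $n^{-1}\log m\to\gamma\in(0,\infty)$, $-n^{-1}\log p\to\kappa>0$ and $\liminf mp>0$. Moreover, $\delta$ is bounded above and $\log\delta=o(n)$.

**Assumption (B):** $\nu$ is fixed and has a positive Lebesgue density.

**Condition (L):** BH is applied to the p-values $P_i=2(1-\Phi(\sqrt n|\bar X_i|))$ at a level $\alpha\to0$ with $\log\alpha=o(n)$.

Thus BH rejects the $k$ smallest p-values, where $k$ is the largest index with $P_{[k]}\le k\alpha/m$. Condition (L) includes the level $\alpha\propto n^{-1/2}$ of [6]. Put $T=\sqrt{2\kappa}$.

**Proposition 2.1.** *For every $\Sigma$, the risk of BH satisfies $R_{BH}\sim mp\delta_A\,\nu(-T,T)$.*

*Proof.* See Appendix A. □

### 2.3. Asymptotic Bayes optimality under sparsity

Let $R_{opt}$ be the risk of the Bayes classifier, which uses all the data and knows $p,\nu,\Sigma$ and the losses. It does not know the arrangement.

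**Definition.** A rule with risk $R$ is ABOS if $R/R_{opt}\to1$.

**Remark 2.1.** The Bayes classifier is permutation equivariant, so it has the same risk for every arrangement. Hence $R_{opt}$ is also the minimax risk over fixed unknown arrangements.

**Remark 2.2.** If the arrangement is revealed, BH can be beaten whenever $\Sigma\ne I$. Take a position whose conditional variance given its mates is $v<1$, and take $T\sqrt v<t<T$. At this position, reject when both $\bar X_i$ and its residual from the population regression on the mates' means exceed $t$ in absolute value. The type I error is at most $2e^{-nt^2/(2v)}+2bpe^{-nt^2/2}=o(p)$, and effects with $|\mu|>t$ are found with probability tending to one. At the other positions use a threshold slightly above $T$.

## 3. ABOS of the Benjamini–Hochberg rule

### 3.1. General blocks

For a set $B$ of positions let $\Sigma_B$ be the corresponding submatrix, and let $I(B)=-\frac12\log\det\Sigma_B$. Define
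$$J=\max_{|B|\ge2}\frac{I(B)}{|B|-1},\qquad K=\min_a\ \max_{A\neq\emptyset,\ a\notin A}\frac{I(A\cup\{a\})+\kappa\sum_{l\in A}\Sigma_{al}^2}{|A|}.$$
Note that $K\le J+\kappa\max_{a\ne l}\Sigma_{al}^2$.

**Theorem 3.1.**

*(a) If $\gamma>J$ and $\gamma\ge K$, then $R_{opt}\sim mp\delta_A\nu(-T,T)$ and BH is ABOS.*

*(b) If $\gamma<J$, then $\liminf R_{BH}/R_{opt}>1$.*

*Proof.* Part (a) is proved in Appendices B–D, and part (b) in Appendix E. □

**Corollary 3.1.** *If some position is uncorrelated with all the others, then $K\le J$. Hence BH is ABOS for $\gamma>J$ and is not ABOS for $\gamma<J$.*

### 3.2. Equicorrelated blocks

Suppose that all off-diagonal entries of $\Sigma$ equal $r\ne0$. Adding a position to $B$ raises $I(B)$ by $-\frac12\log$ of its conditional variance given $B$. These increments grow with $|B|$, so the full block attains $J$, and
$$J=-\frac12\log(1-r)-\frac{\log(1+(b-1)r)}{2(b-1)},\qquad K=J+\kappa r^2.$$

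**Theorem 3.2.** *For equicorrelated blocks, BH is ABOS if and only if*
$$\gamma\ge J+\kappa r^2.$$
*Otherwise $\liminf R_{BH}/R_{opt}>1$.*

*Proof.* Sufficiency is Theorem 3.1(a). Necessity is proved in Appendix E. □

**Corollary 3.2.** *For equicorrelated blocks and $p\propto m^{-\beta}$, $\beta\in(0,1]$, BH is ABOS if and only if $\lim n/\log m\le(1-\beta r^2)/J$.*

**Remark 3.1.** If $\gamma<J$, the block of a given test can be found with probability tending to one (Appendix E). If $\gamma>J$, the probability of naming even one of its mates tends to zero (Remark B.1). Recovery thresholds of this kind are known from [5, 15]. The new phenomenon is the interval $J<\gamma<J+\kappa r^2$, in which the blocks cannot be found and BH is nevertheless suboptimal.

**Remark 3.2.** For pairs the term $\kappa r^2$ arises as follows. A true null with sample mean near $T$ has a mate with sample mean near $rT$. Only about $e^{n(\gamma-\kappa r^2)}$ tests have such a mean. Each shows a spurious correlation $r$ with probability about $e^{-nJ}$. If $\gamma-\kappa r^2<J$, the mate stands out among them. A real signal has no companion of this kind, so false candidates can be discarded without finding the mate of any signal.

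### 3.3. The optimal risk beyond the threshold

Let $b=2$ and $r\neq0$, and write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. For $u\ge1$, let $\theta=\theta(u)$ be the largest number in $[0,1]$ with
$$\theta^2r^2u-\theta r^2-\log(1-\theta r^2)\le2\gamma,\tag{3.1}$$
and put
$$\Psi(u)=D\big(N(\theta r\sqrt u,\,1-\theta r^2)\,\big\|\,N(r\sqrt u,\,1-r^2)\big).$$

**Theorem 3.3.** *If $\gamma\ge J+\kappa r^4$, then*
$$R_{opt}\sim mp\delta_A\,\nu(-T_*,T_*),$$
*where $T_*$ is the unique positive solution of $t^2/2+\Psi(1+t^2)=\kappa$. One has $T_*<T$ exactly when $\gamma<J+\kappa r^2$.*

*Proof.* See Appendix F. □

## 4. Numerical illustration

The exponential design in the simulations of [6] has $m\approx5\cdot1.3^n$, so $\gamma=\log1.3$. For hidden pairs the formulas above give these rounded limits.

| Sparsity | Largest $\lvert r\rvert$ for which BH is ABOS | Threshold in $\lvert r\rvert$ for finding a mate |
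|---|---|---|
| $\beta=1$ | 0.553 | 0.639 |
| $\beta=1/4$ | 0.615 | 0.639 |

Just beyond the first threshold the possible gain is small. For $\beta=1$ and $r=0.6$ we have $T=0.724$ and $T_*=0.719$. A rule which knows the pairs can use any threshold above $0.580$.

For $0\le r\le0.36$, BH is ABOS in this design for every block size and every $\beta\in(0,1]$.

## 5. Discussion

At the verge of detectability, the value of dependence rests on knowing where it is. If the groups are unknown, correlations of substantial size can give no first order gain, even to a Bayes classifier which knows every other feature of the model. For equicorrelated blocks we have found the exact sample size at which this changes.

Two questions remain open. For general $\Sigma$, Theorem 3.1 does not decide the cases $\gamma=J$ and $J<\gamma<K$. For pairs, the optimal risk is not determined when $\gamma<J+\kappa r^4$. There the mates of candidate mates can become visible, which suggests further transitions.

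The rules used to beat BH depend on the model parameters and serve to bound $R_{opt}$. We have not studied adaptive versions, finite samples, unknown variances, or effects which cluster within blocks.

## Appendix A: Proof of Proposition 2.1

Throughout the Appendix, *exponentially small* means at most $e^{-cn}$ for some $c>0$ and all large $n$.

Condition on the effects and the arrangement. Let $M$ be the number of signals, $V$ the number of false rejections, and $N_0(x)$ the number of null p-values not exceeding $x$. Then $V\le N_0(\alpha(V+M)/m)$.

If $V\le M$, then $V\le N_0(2\alpha M/m)$, whose mean is at most $2\alpha M$. If $V=v>M$, then at some position at least $v/b$ null p-values are at most $2\alpha v/m$. The p-values at one position are independent, so the binomial Chernoff bound gives this event probability at most $b(2e\alpha)^{v/b}$. Hence
$$EV\le2\alpha M+\sum_{v\ge1}vb(2e\alpha)^{v/b}=2\alpha M+o(1).\tag{A.1}$$
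The type I component of the risk is therefore $o(mp\delta_A)$.

Now condition only on $\mu_1=\mu\neq0$. Then $n^{-1}\log P_1\to-\mu^2/2$ in probability. By (A.1), the cutoff $\alpha(V+M)/m$ is $O_P(p)$. So the power tends to zero if $|\mu|<T$.

If $|\mu|>T$, put $x=e^{-n\kappa'}$ with $\kappa<\kappa'<\mu^2/2$. Then $P(P_1\le x)\to1$ and $mx/\alpha\le e^{-cn}mp$ for some $c>0$. BH rejects all p-values up to $x$ if there are at least $mx/\alpha$ of them. When $mp\le e^{cn}$, test 1 alone suffices. Otherwise take one test from each other block. The number of their p-values below $x$ is binomial with mean at least a constant times $mp$, so it suffices with probability tending to one.

Dominated convergence in $\mu$ completes the proof. □

## Appendix B: A typical row is almost independent of the others

In Appendices B–D we assume $J<\gamma$ and use the following notation.

- We put $h=b-1$ and write $\mathcal N$ for standard Gaussian measure in any dimension.
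- $Z$ and $Z'$ are standard normal vectors in $\mathbb R^n$, and $\mathbf Z$ is a collection of $h$ further such vectors, all independent.
- $\Xi_k$ is the unordered multiset of the rows of $k$ independent blocks without signals. A sequence $k$ is *admissible* if $n^{-1}\log k\to\gamma$.
- $Y^{a,x}$ has the conditional law of the other $h$ rows of such a block, given that row $a$ equals $x$.
- The symbol $\uplus$ denotes multiset union. A term $\Xi_k$ is independent of the other terms.
- $U\approx U'$ means that the total variation distance $\mathrm{TV}$ between the two laws is exponentially small.

Take $k$ independent blocks without signals. List their rows separately for each position, and shuffle the $b$ lists independently. Call the result $W$, and let $F_k(\Sigma)=D(\mathrm{Law}(W)\|\mathcal N)$. The sequential argument below is in the spirit of the entropy proof of Bregman's theorem [13].

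**Lemma B.1.** *There is $c=c(\Sigma,\gamma)>0$ such that, for every admissible $k$, eventually $F_k(\Sigma)\le ke^{-cn}$.*

*Proof.* Fix $J<g<g'<\gamma$. Let $L_B$ be the density with respect to $\mathcal N$ of the rows at positions $B$ of one block, and let $L$ be the density of the full block. Note that $L_B=1$ for singletons. Define
$$\mathcal S=\{L_B\le e^{ng(|B|-1)}\text{ for all }B\ne\emptyset\},\qquad \tilde L=L1_{\mathcal S}+e^{-n}.$$
For a block, $\log L_B$ is a sum of $n$ i.i.d. subexponential terms with mean $I(B)\le J(|B|-1)$. So $P(\mathcal S^c)$ is exponentially small. By the Cauchy–Schwarz inequality, so is the right side of
$$E\log(L/\tilde L)\le E[1_{\mathcal S^c}(|\log L|+n)].\tag{B.1}$$

Number the blocks $y_1,\dots,y_k$ according to the first list, and let $\tau$ record where their rows are in the other lists. The pair $(W,\tau)$ has density $\prod_{t=1}^kt^{-h}L(y_t)$.

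Compare this with the following law. Draw $W$ from $\mathcal N$. For $t=k,\dots,1$, complete row $t$ of the first list to a block by choosing one unused row from each other list, with probability proportional to $\tilde L$. Now $(W,\tau)$ has density $\prod_t\tilde L(y_t)/(t^hU_t)$, where
$$U_t=t^{-h}\sum_{i_2,\dots,i_b\le t}\tilde L(y_{t,1},y_{i_2,2},\dots,y_{i_b,b}).$$
Data processing and Jensen's inequality give
$$F_k(\Sigma)\le kE\log(L/\tilde L)+\sum_{t=1}^k\log EU_t,\tag{B.2}$$
with expectations under independent blocks $y_t$.

Group the tuples $(t,i_2,\dots,i_b)$ by the partition $\mathcal P$ of positions defined by equal indices. There are at most $t^{|\mathcal P|-1}$ tuples with partition $\mathcal P$. Their rows have density $\prod_{B\in\mathcal P}L_B$, which on $\mathcal S$ is at most $e^{ng(b-|\mathcal P|)}$. Since $\int L\,d\mathcal N=1$,
$$EU_t\le e^{-n}+\sum_{\mathcal P}(e^{ng}/t)^{b-|\mathcal P|}.$$
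The partition into singletons contributes 1. Thus $\log EU_t\le e^{-n}+O(e^{-n(g'-g)})$ for $t\ge e^{ng'}$. The smaller $t$ contribute at most $O(ne^{ng'})$ to (B.2). Together with (B.1) this proves the lemma. □

For a position $a$, define
$$d_k(x)=\mathrm{TV}\big(Y^{a,x}\uplus\Xi_{k-1},\ Y^{a,Z'}\uplus\Xi_{k-1}\big),$$
where $Z'$ is integrated out.

**Lemma B.2.** *There is $c_0=c_0(\Sigma,\gamma)>0$ such that, for every position and every admissible $k$, eventually $Ed_k(Z)\le e^{-c_0n}$.*

*Proof.* We differentiate in the noise level, as is done in work on all-or-nothing transitions such as [12]. Let $W'$ have density $f_0$ with respect to $\mathcal N$. Let $f_s$ be the density of $e^{-s}W'+\sqrt{1-e^{-2s}}\,W''$, with independent $W''\sim\mathcal N$. Put $\mathcal I(f)=\int|\nabla f|^2/f\,d\mathcal N$. We use three standard facts [1, Chapter 5]:

- $\frac d{ds}\int f_s\log f_s\,d\mathcal N=-\mathcal I(f_s)$.
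- $\mathcal I(f_s)$ is nonincreasing in $s$.
- $\int f\log f\,d\mathcal N\le\mathcal I(f)/2$ for every smooth probability density $f$.

All laws here are finite mixtures of nondegenerate normal laws, so these facts apply.

Fix $s>0$ so small that $\Sigma'=I+e^{2s}(\Sigma-I)$ is positive definite and its constant $J$ is still below $\gamma$. If $W'$ is the shuffled array for $\Sigma'$, then $f_s$ is the density of $W$. The first two facts give $s\,\mathcal I(f_s)\le F_k(\Sigma')$.

By symmetry within list $a$, the gradient in its first row contributes at most $F_k(\Sigma')/(sk)$ to $\mathcal I(f_s)$. Apply the third fact to the conditional density of this row given all others, and average. The row has marginal law $\mathcal N$, so its mutual information with the other rows is at most $F_k(\Sigma')/(2sk)$.

Given that this row equals $x$, the multiset of the others has the law of $Y^{a,x}\uplus\Xi_{k-1}$. Pinsker's inequality and Lemma B.1 finish the proof. □

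**Remark B.1.** For equicorrelated blocks, let $\hat l\ne1$ be any guess at a mate of test 1. Add one more subject. Then $E\,\mathrm{sign}(\varepsilon_{n+1,1}\varepsilon_{n+1,\hat l})$ is a nonzero constant times the probability that the guess is right. By Lemma B.2 with $n+1$ subjects, the errors of test 1 are independent of all other errors up to $o(1)$ in total variation. So this expectation tends to zero.

## Appendix C: Hiding the mates of an atypical row

Let $G$ be a nondegenerate normal law on $\mathbb R^h$, with marginals $G_A$. Call $G$ *coverable* if
$$D(G_A\|\mathcal N)<|A|\gamma\quad\text{for all }A\neq\emptyset.$$
Write $Y\sim G^n$ if the $h$ rows $Y_1,\dots,Y_h$ have $n$ i.i.d. columns with law $G$. The next lemma is a multivariate form of Wyner's soft covering lemma [16].

**Lemma C.1.** *Let $G$ be coverable, $Y\sim G^n$, and $k$ admissible. Take $h$ independent lists of $k$ i.i.d. standard normal rows. In each list $l$, overwrite a uniformly chosen entry by $Y_l$. The resulting change in total variation is exponentially small, locally uniformly in $G$.*

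*Proof.* Let $\Lambda$ and $\Lambda_A$ be the densities of $Y$ and $(Y_l)_{l\in A}$ with respect to $\mathcal N$. The density of the modified lists is the average of $\Lambda$ over the $k^h$ ways of choosing one row from each list.

Choose $g<\gamma$ with $D(G_A\|\mathcal N)<|A|g$ for all $A\neq\emptyset$. Let $\mathcal S=\{\Lambda_A\le e^{n|A|g}\text{ for all }A\neq\emptyset\}$, and let $U$ be the corresponding average of $\Lambda1_{\mathcal S}$. Then $1-EU=G^n(\mathcal S^c)$ is exponentially small by Chernoff's bound.

Terms of $U$ which share no row are independent. If two terms share exactly the rows in $A$, their product has expectation at most $\int\Lambda1_{\mathcal S}\Lambda_A\,d\mathcal N\le e^{n|A|g}$. Hence
$$\mathrm{Var}\,U\le\sum_{A\ne\emptyset}(e^{ng}/k)^{|A|}.$$
The total variation distance is at most $G^n(\mathcal S^c)+\sqrt{\mathrm{Var}\,U}$. All bounds are locally uniform in $G$. □

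Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$ and $s_a=(\Sigma_{la})_{l\ne a}$. For $x=\sqrt u\,\mathbf 1$ we have $Y^{a,x}\sim G_{a,u}^n$, where
$$G_{a,u}=N(\sqrt u\,s_a,\ \Sigma_{\{a\}^c}-s_as_a^T).$$
Any other $x$ with $|x|^2=nu$ gives the same law after a common rotation of the rows. The coordinates of $G_{a,u}$ have second moments $1+(u-1)\Sigma_{al}^2$, and
$$D\big((G_{a,u})_A\|\mathcal N\big)=I(A\cup\{a\})+\frac{u-1}2\sum_{l\in A}\Sigma_{al}^2.\tag{C.1}$$
Since $J<\gamma$, the law $G_{a,u}$ is coverable exactly for $0\le u<u_a$, with some $u_a\in(1,\infty]$. Put $u^*=\max_au_a$.

**Proposition C.1.** *Let $k$ be admissible. Let $G$ be coverable, with the second moments of all coordinates below $u^*$, and let $Y\sim G^n$. Then, uniformly over orthogonal maps $O$ of $\mathbb R^n$ applied to each row,*
$$OY\uplus\Xi_k\approx\mathbf Z\uplus\Xi_k.\tag{C.2}$$
*Moreover, for every position $a'$,*
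$$(Z,\ Y^{a',Z}\uplus\Xi_k)\approx(Z,\ \mathbf Z\uplus\Xi_k).\tag{C.3}$$

*Proof.* The laws of $\mathbf Z$ and $\Xi_k$ are rotation invariant, so we may omit $O$. Define $d_k$ using a position $a$ with $u_a=u^*$.

*Step 1: exchange.* For fixed $y$, the multiset $\{y\}\uplus\Xi_k$ has the law of
$$\{y,Z\}\uplus Y^{a,Z}\uplus\Xi_{k-1}.$$
Given $Z$, replacing $Y^{a,Z}$ by $Y^{a,y}$ changes this law by at most $d_k(Z)+d_k(y)$. After the replacement $y$ belongs to a block, and $Z$ is the extra row.

Condition on $Y$, and make this replacement for each $Y_l$ in its own independent copy of $\Xi_k$. The result consists of $\mathbf Z$ and $hk$ blocks. Unconditionally, these blocks can be generated by attaching conditional mates to every entry of the modified lists of Lemma C.1. Attaching mates to the unmodified lists gives $\Xi_{hk}$. Lemmas B.2 and C.1 therefore show that, locally uniformly over coverable $G$,
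$$\mathrm{TV}(Y\uplus\Xi_{hk},\ \mathbf Z\uplus\Xi_{hk})\le\sum_{l=1}^hEd_k(Y_l)+e^{-cn}.\tag{C.4}$$

*Step 2: reduction to norms.* By rotation invariance, $d_k(x)=\Delta_k(|x|^2/n)$ for some function $\Delta_k$ with values in $[0,1]$. Call $u>0$ *quiet* if it has a neighbourhood $U$ such that $\int_U\Delta_k(v)\,dv$ is exponentially small for every admissible $k$. The quiet points form an open set.

The variable $|Y_l|^2/n$ concentrates exponentially around the second moment of coordinate $l$. Its density is $O(n)$, because a noncentral $\chi^2_n$ law with $n\ge3$ has a central $\chi^2_2$ law as a convolution factor. So $Ed_k(Y_l)$ is exponentially small if that second moment is quiet.

Apply (C.4) with $\lfloor k/h\rfloor$ in place of $k$, and add the remaining blocks to both sides. This proves (C.2), locally uniformly, for every coverable $G$ whose second moments are quiet.

*Step 3: the point 1 is quiet.* On a small fixed neighbourhood of 1, the density of $|Z|^2/n$ is eventually at least $e^{-c_0n/2}$. By Lemma B.2, 1 is quiet. Step 2 then applies to $G_{a',u}$ for every $a'$ and all $u$ near 1. Conditioning on $Z$ and using the concentration of $|Z|^2/n$ gives (C.3).

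*Step 4: induction.* Let $0<u<u^*$, and suppose that all the points $1+(u-1)\Sigma_{al}^2$, $l\ne a$, are quiet. By Step 2 and (C.3),
$$Y^{a,x}\uplus\Xi_{k-1}\approx\mathbf Z\uplus\Xi_{k-1}\approx Y^{a,Z'}\uplus\Xi_{k-1},$$
uniformly for $|x|^2/n$ near $u$. So $u$ is quiet.

The points $1+(u-1)\Sigma_{al}^2$ lie between 1 and $u$. Their distance from 1 is at most $\rho|u-1|$, where $\rho=\max_{l\neq a}\Sigma_{al}^2<1$. Starting from the neighbourhood in Step 3, finitely many repetitions reach any given $u\in(0,u^*)$. All these points are thus quiet, and Step 2 gives (C.2). □

## Appendix D: Proof of Theorem 3.1(a)

Let $\Pi(\mu)$ be the probability that the Bayes classifier rejects $H_{01}$, given $\mu_1=\mu$.

**Lemma D.1.** *Let $\mu\ne0$. Suppose that some position $a$ and some $G$ as in Proposition C.1 satisfy*
$$\mu^2/2+D(G\|G_{a,1+\mu^2})<\kappa.\tag{D.1}$$
*Then $\Pi(\mu)\to0$.*

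*Proof.* By symmetry, the Bayes decision is a function $\psi$ of $X_1$ and the multiset of the other rows. Let $\Theta$ be the multiset of rows outside the block of test 1. With probability tending to one, at least $\lfloor m/(2b)\rfloor$ of the other blocks have no signal. Conditioning on their effects shows that (C.2) and (C.3) hold with $\Theta$ in place of $\Xi_k$, with error $o(1)$.

Put $X=\mu\mathbf 1+Z$. The mates of test 1 are null with probability tending to one, so (C.3) gives
$$\Pi(\mu)=E\psi(X,\mathbf Z\uplus\Theta)+o(1).$$
Let $Y\sim G^n$ be independent of $X$ and $\Theta$. Let $O_X$ be the reflection which takes $\mathbf 1/\sqrt n$ to $X/|X|$. By (C.2), conditionally on $X$,
$$\Pi(\mu)=E\psi(X,O_XY\uplus\Theta)+o(1).$$

Consider the log likelihood ratio of the law of $(X,O_XY)$ with respect to that of $(Z,Y^{a,Z})$. At $(X,O_XY)$, and divided by $n$, it equals
$$\mu\bar X-\frac{\mu^2}2+\frac1n\sum_{j=1}^n\log\frac{dG}{dG_{a,|X|^2/n}}(Y^{(j)}),$$
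where $Y^{(j)}$ is column $j$ of $Y$. This converges in probability to the left side of (D.1). Choose $\lambda$ strictly between that limit and $\kappa$.

A null test has position $a$ and only null mates with probability $b^{-1}(1-p)^h$. A change of measure therefore gives
$$\Pi(0)\ge b^{-1}(1-p)^h\,E\psi(Z,Y^{a,Z}\uplus\Theta)\ge b^{-1}(1-p)^he^{-n\lambda}\big(\Pi(\mu)-o(1)\big).$$
The Bayes risk is at most $mp\delta_A$, the risk of rejecting nothing. Hence $\Pi(0)\le p/((1-p)\delta)=e^{-n\kappa+o(n)}$. Since $\lambda<\kappa$, it follows that $\Pi(\mu)\to0$. □

If $\gamma>J$ and $\gamma\ge K$, then (C.1) gives a position $a$ with $u_a\ge1+T^2$. For $0<|\mu|<T$ take $G=G_{a,1+\mu^2}$. This law is coverable, its second moments are at most $1+\mu^2<u^*$, and (D.1) holds. By Lemma D.1 and dominated convergence,
$$R_{opt}\ge mp\delta_A\int(1-\Pi)\,d\nu\ge mp\delta_A\big(\nu(-T,T)-o(1)\big).$$
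Proposition 2.1 gives the matching upper bound. □

## Appendix E: Proofs of Theorem 3.1(b) and of necessity in Theorem 3.2

Let $\hat G$ be the normal law fitted by maximum likelihood to $n$ i.i.d. observations from a nondegenerate normal law $G$ of fixed dimension. Cramér's theorem for the first two sample moments gives
$$P\big(D(\hat G\|G)\ge s\big)\le e^{-ns+o(n)}\tag{E.1}$$
for fixed $s\geq0$. By affine invariance, the left side does not depend on $G$.

**Lemma E.1.** *Let $F_i$ be events defined from the data in a permutation equivariant way. Suppose there are $t_0<T$ and $c>0$ such that:*

*(i) for large $n$, $P(F_i\mid\mu_i=0,\bar X_i)\le e^{-cn}$ whenever $|\bar X_i|\ge t_0$;*

*(ii) $\liminf P(F_i\mid\mu_i=\mu)\ge1/b$ for every $\mu\ne0$.*

*Then $\liminf R_{BH}/R_{opt}>1$.*

*Proof.* Choose a positive $t\in(t_0,T)$ with $t^2/2+c>\kappa$, and take $T'>T$. Reject if $|\bar X_i|>T'$, or if $|\bar X_i|>t$ and $F_i$ occurs. The type I error is $o(p)$, so
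$$\limsup\frac{R_{opt}}{mp\delta_A}\le\nu(-T',T')-\frac1b\,\nu\{t<|\mu|<T\}.$$
Let $T'\downarrow T$ and use Proposition 2.1. □

Let $B$ attain $J$. A family $(i_l)_{l\in B}$ of distinct tests is a *match* if its centred sample covariance matrix $\hat V$ is entrywise within $\epsilon$ of $\Sigma_B$. Given the arrangement, matches are independent of all effects and sample means. The tests at positions $B$ of one block fail to match with exponentially small probability.

Suppose a family meets $q+1\ge2$ blocks, which split $B$ into parts $B_0,\dots,B_q$. Given the effects and the arrangement, its law $G$ is a product over these parts. For any $\eta>0$ and sufficiently small $\epsilon$, a match therefore implies
$$D(\hat G\|G)\ge\frac12\log\frac{\prod_j\det\hat V_{B_j}}{\det\hat V}\ge I(B)-\sum_{j=0}^qI(B_j)-\eta\ge qJ-\eta.$$
By (E.1),
$$P(\text{the family is a match})\le e^{-nq(J-\eta)+o(n)}.\tag{E.2}$$
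A given test belongs to $O(m^q)$ such families. In particular, if $\gamma<J-\eta$, then except with exponentially small probability every match containing this test lies within its block.

*Proof of Theorem 3.1(b).* Take $\eta<J-\gamma$. Since $J>0$, there are distinct $a,l\in B$ with $\omega=|\Sigma_{al}|>0$. Take $\epsilon\le\omega/4$ and $t_0=T/2$. Let $F_i$ be the event that some match has $i_a=i$ and $|\bar X_{i_l}|\le\omega T/8$.

A signal has position $a$ with probability $1/b$. Its own block then supplies such a match with probability tending to one. This gives (ii).

For (i), we may discard matches which meet other blocks. We may also discard those in which $i_l$ is a mate whose true correlation with $i$ is below $\omega/2$ in absolute value. Both kinds occur with exponentially small probability. Each remaining mate is null with probability $1-p$. In that case, given $|\bar X_i|\ge t_0$, its sample mean is normal with variance at most $1/n$ and with expectation at least $\omega T/4$ in absolute value. This gives (i). □

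*Proof of necessity in Theorem 3.2.* Here $B$ is the full block and $\gamma<J+\kappa r^2$. Choose $0<s<|r|T$ and $\eta>0$ with $\gamma<J-\eta+s^2/2$. Take $t_0\in(s/|r|,T)$. Let $F_i$ be the event that there is *no* match with $i_1=i$ and $|\bar X_{i_l}|\ge s$ for all $l\ge2$.

If $i$ is null, the sample mean of a null mate is conditionally $N(r\bar X_i,(1-r^2)/n)$. For $|\bar X_i|\ge t_0$, the block of $i$ is therefore such a match except with exponentially small probability. This gives (i).

If $i$ is a signal, the sample means of its mates tend to zero in probability, so its own block does not qualify. A qualifying family which meets $q\ge1$ other blocks contains, in each of them, a test with absolute sample mean at least $s$. By (E.2) and independence, the probability that such a family exists is at most
$$\sum_{q=1}^{b-1}O(m^q)\,e^{-nq(J-\eta)+o(n)}\big(p+2e^{-ns^2/2}\big)^q.$$
This tends to zero, since $s^2/2<\kappa$ and $\gamma<J-\eta+s^2/2$. So (ii) holds. □

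## Appendix F: Proof of Theorem 3.3

Write $G_u=N(r\sqrt u,1-r^2)$, and for $g>0$ define
$$\Psi_g(u)=\min\{D(G\|G_u):G\text{ normal},\ D(G\|\mathcal N)\le g\}.$$
This is a trade-off between error exponents of the kind studied by Hoeffding [10].

The normalised geometric mixture $G_u^\lambda\mathcal N^{1-\lambda}$ minimises $\lambda D(G\|G_u)+(1-\lambda)D(G\|\mathcal N)$. It equals
$$G^{(\theta)}=N(\theta r\sqrt u,1-\theta r^2),\qquad\theta=\frac\lambda{1-r^2+\lambda r^2}.$$
The left side of (3.1) is $2D(G^{(\theta)}\|\mathcal N)$, and it is strictly increasing in $\theta$. Hence $\Psi=\Psi_\gamma$, and $\Psi_g(u)$ is continuous in $(g,u)$.

Moreover, $\Psi_g$ is nondecreasing. Indeed, for $u'<u$, multiplying the mean of $G$ by $\sqrt{u'/u}$ preserves the constraint, and the divergence of the new law from $G_{u'}$ is at most $D(G\|G_u)$. Finally, $\Psi(u)=0$ exactly when $J+r^2(u-1)/2\le\gamma$. This proves that $T_*$ exists and is unique, that $T_*\le T$, and that $T_*<T$ exactly when $\gamma<J+\kappa r^2$.

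*Lower bound.* Let $0<|\mu|<T_*$ and $u=1+\mu^2$. For $\theta$ slightly below $\theta(u)$, the law $G^{(\theta)}$ is coverable and satisfies (D.1). Its second moment is
$$1+\theta^2r^2u-\theta r^2\le1+r^2\mu^2<1+2\kappa r^2\le1+\frac{2(\gamma-J)}{r^2}=u^*,$$
where we used $\gamma\ge J+\kappa r^4$. Lemma D.1 gives $\Pi(\mu)\to0$. Hence $R_{opt}\ge mp\delta_A(\nu(-T_*,T_*)-o(1))$.

*Upper bound.* Fix $t>T_*$. Choose $\epsilon>0$ such that $g=\gamma+2\epsilon$ satisfies $t^2/2+\Psi_g(1+t^2)>\kappa$. Put $T'=\sqrt{2(\kappa+\epsilon)}$. For $l\ne i$ define
$$w_{il}=\frac{\langle X_i,X_l\rangle}{\sqrt n\,|X_i|},\qquad\hat G_{il}=N\big(w_{il},\ |X_l|^2/n-w_{il}^2\big).$$
This is the normal law fitted to $X_l$ after a rotation which takes $X_i$ to the direction of $\mathbf 1$. Say that $l$ *vetoes* $i$ if $|\bar X_l|\le T'$ and $D(\hat G_{il}\|\mathcal N)>g$. Reject $H_{0i}$ if $|\bar X_i|>t$, $|X_i|^2/n\ge1+t^2$, and no test vetoes $i$.

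Let $i$ be null, with mate $l$. A rejection can occur in three ways.

1. The mate is a signal. Together with $|\bar X_i|>t$, this has probability at most $2pe^{-nt^2/2}$.
2. The mate is null and $|\bar X_l|>T'$. This has probability at most $2e^{-n(\kappa+\epsilon)}$.
3. The mate is null and $D(\hat G_{il}\|\mathcal N)\le g$. Given $X_i$, the rotated row $X_l$ is a sample from $G_u$ with $u=|X_i|^2/n\ge1+t^2$, and $D(\hat G_{il}\|G_u)\ge\Psi_g(1+t^2)$. By (E.1), this kind of rejection has probability at most $\exp\{-n(t^2/2+\Psi_g(1+t^2))+o(n)\}$.

So the type I error is $o(p)$.

Now let $\mu_i=\mu$ with $|\mu|>t$. The first two conditions for rejection hold with probability tending to one. For the mate $l$, the divergence $D(\hat G_{il}\|\mathcal N)$ converges in probability to $-\frac12\log(1-r^2/(1+\mu^2))\le J<g$. So the mate vetoes with probability tending to zero.

Given the arrangement, every other row is independent of $X_i$. On $\{|\bar x|\le T'\}$ its density with respect to $\mathcal N$ is at most $1+pe^{n\bar x^2/2}\le e^{n\epsilon+o(n)}$. By (E.1), the probability that any of these rows vetoes $i$ is at most $me^{n\epsilon-ng+o(n)}\to0$.

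Thus $\limsup R_{opt}/(mp\delta_A)\le\nu(-t,t)$. Letting $t\downarrow T_*$ completes the proof. □
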